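# Channel-by-Channel Comparison of Information Structures for Zero-Sum Games and a Rigidity Theorem for Blackwell Ordering in Standard Borel Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** When two players' measurements are conditionally independent given the state, information structures for zero-sum games can be ordered by applying Blackwell's comparison to each player's channel separately. Hogeboom-Burr and Yüksel showed by example that this can fail under dependence. We ask which ways of coupling channels keep it valid, and call these monotone. For standard Borel spaces and families of channels closed under garbling and mixing, we prove that under every monotone coupling the joint law of the two posteriors, given the state, is bilinear in the channels. Every positive bilinear law with the correct marginals occurs. No regularity is assumed, and the players may hold side information about each other.

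The posteriors must be conditionally independent if one player's channel ranges over all channels, or over all channels obeying a positive bound on mutual information. The same holds if it ranges over the linear Gaussian sensors of a state with a positive density in dimension at least two, but not in dimension one. An example shows that the full measurements need not be conditionally independent, even up to equality of all game values.

## 1. Introduction

Blackwell's theorem [6] ranks the measurement channels of a single decision maker by garbling. For zero-sum games the corresponding order was characterized by Pęski [16] and by Gossner and Mertens [12]. It was studied quantitatively in [11], and on standard Borel spaces by Hogeboom-Burr and Yüksel [13]. This order involves the joint law of the state and both measurements. Under conditional independence it reduces to two Blackwell comparisons, one for each player.

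The discussion in [13, Section 4.1] shows that the reduction can fail. In the game considered there, the minimizer prefers a private measurement of accuracy $0.85$ to a measurement of accuracy $0.9$ shared with the opponent. That example changes the dependence together with the channel. It leaves open whether another form of dependence, used consistently, would serve as well as conditional independence. Sometimes it does.

**Example 1.1.** Let $x$ be a real state with a positive density, let $W$ be an independent Brownian motion, and put $Y_s=sx+W_s$. Player $i$ watches $Y$ up to time $s_i>0$. As information about $x$, this is equivalent to one Gaussian measurement of precision $s_i$. Raising $s_i$ never hurts Player $i$ in a zero-sum game, since the end of the path can be discarded. These structures can therefore be compared channel by channel, although the measurements coincide when $s_1=s_2$. ⋄

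In this paper we ask: *how can channels be coupled so that a better channel never hurts its owner?* For families of channels closed under garbling and mixing, we determine exactly which joint laws of the state and the two posteriors are possible. We also show that Example 1.1 has no analogue in the plane.

The closest earlier work is that of Brooks, Frankel and Kamenica [7]. They ask when Blackwell-ordered experiments indexed by a partially ordered set can be realized by nested signals, and show that this is always possible exactly when the graph of the order is a forest. In [8] they compare signals whose correlation with other signals is specified. Our requirement is weaker than nesting. It can always be met, and it does not place the measurements on a common probability space. The problem is to find its solutions. Couplings of fixed channels are compared in [10] for a single observer and in [4] for coordination games. To our knowledge, the necessity of conditional independence for channel-by-channel comparison has not been studied.

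## 2. A review of prior results and contributions

### 2.1. Comparison of channels in single-agent problems

All spaces are standard Borel. The state $x\in\mathbb X$ has a fixed prior $\zeta$, and functions of $x$ are identified up to $\zeta$-null sets. A *channel* $Q$ is a stochastic kernel from $\mathbb X$ to a measurement space. We write $Q\succeq R$ if $R=\kappa Q$ is a garbling of $Q$ by some kernel $\kappa$. The channels are *equivalent*, $Q\simeq R$, if each is a garbling of the other.

The *posterior* of a measurement $y$ is $p=P(x\in\cdot\mid y)\in\mathcal P(\mathbb X)$, and $p(\phi)=\int\phi\,dp$. Given $p$, the measurement is independent of $x$. Hence $Q$ is equivalent to the channel $\hat Q$ that outputs the posterior. The following fact is standard.

**Lemma 2.1.** *If $y'$ is obtained by garbling $y$ and their channels are equivalent, then their posteriors agree almost surely. In particular, equivalent channels induce the same law of $(x,p)$.*

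*Proof.* For bounded measurable $\phi$ we have $p'(\phi)=E[p(\phi)\mid y']$, so
$$E\,p(\phi)^2-E\,p'(\phi)^2=E\,(p(\phi)-p'(\phi))^2 .$$
The reverse garbling shows that the left side is nonpositive. Apply this to a countable separating family of functions $\phi$. ∎

### 2.2. Comparison of information structures in zero-sum games

An *information structure* $\mu$ is a law of $(x,y^1,y^2)$ with $x\sim\zeta$. Its channels are $Q^1_\mu,Q^2_\mu$ and its posteriors are $p^1,p^2$. A *game* $G$ has finite action sets and a bounded measurable cost $c(x,u^1,u^2)$, which Player 1 minimizes and Player 2 maximizes. Randomized policies form weak\*-compact convex sets, on each of which the expected cost is affine and continuous. The value $V(G,\mu)$ therefore exists by the minimax theorem.

We write $\nu\lesssim\mu$ if $V(G,\nu)\le V(G,\mu)$ for all $G$. The structure obtained from $\mu$ by garbling $y^i$ with a kernel $\kappa^i$ is denoted $\kappa^i\mu$.

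**Theorem 2.2** (see [12, 13, 16]). *We have $\nu\lesssim\mu$ if and only if $\kappa^1\nu=\kappa^2\mu$ for some kernels $\kappa^1,\kappa^2$.*

We need this without the absolute continuity assumed in [13], so we recall Pęski's separation argument.

*Proof.* Sufficiency holds because players can garble their own measurements.

For necessity, give every space a compact metrizable topology generating its Borel sets. The sets $\{\kappa^1\nu\}$ and $\{\kappa^2\mu\}$ in $\mathcal P(\mathbb X\times\mathbb Y^1_\mu\times\mathbb Y^2_\nu)$ are convex and weakly compact. To see this, identify $\kappa^1$ with a measure on $\mathbb Y^1_\nu\times\mathbb Y^1_\mu$ having a fixed first marginal. Such measures form a compact set, on which integration of a bounded measurable function that is continuous in its second variable is continuous [1]. For continuous $c$, the function $(y^1,u)\mapsto E_\nu[c(x,u,y^2)\mid y^1]$ is of this kind.

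If the two sets are disjoint, some continuous $c$ satisfies
$$\min_{\kappa^1}\int c\,d(\kappa^1\nu)>\max_{\kappa^2}\int c\,d(\kappa^2\mu).$$
Use $c$ as a cost, with fine finite nets of $\mathbb Y^1_\mu$ and $\mathbb Y^2_\nu$ as action sets. By reporting a nearest net point, the maximizer nearly secures the left side under $\nu$, and the minimizer nearly secures the right side under $\mu$. Thus $V(G,\nu)>V(G,\mu)$. ∎

Taking marginals, $\nu\lesssim\mu$ implies $Q^1_\nu\succeq Q^1_\mu$ and $Q^2_\nu\preceq Q^2_\mu$. We are concerned with the converse implication.

### 2.3. Coupling rules

**Definition 2.3.** Let $\mathcal Q^1,\mathcal Q^2$ be nonempty families of channels. A *coupling rule* assigns to each $(Q^1,Q^2)\in\mathcal Q^1\times\mathcal Q^2$ an information structure $C(Q^1,Q^2)$ whose channels are equivalent to $Q^1,Q^2$. It is *exact* if they equal $Q^1,Q^2$. It is *monotone* if
$$Q^1\succeq R^1,\quad Q^2\preceq R^2\quad\Longrightarrow\quad C(Q^1,Q^2)\lesssim C(R^1,R^2).$$

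No continuity or measurability of $C$ is required. A rule that is not exact may give a player side information that says nothing further about the state but is informative about the opponent. The path in Example 1.1 contains such information.

A family is *hereditary* if it is closed under garbling. It is *convex* if, together with $Q$ and $R$, it contains for each $\lambda\in(0,1)$ the channel that uses $Q$ with probability $\lambda$, uses $R$ otherwise, and reports which was used. Examples with both properties are all channels, all garblings of a fixed channel, and all channels with mutual information $I(x;y)\le r$.

We write $[e_1,\dots,e_m]$ for the channel that gives output $k$ with probability $e_k(x)$, and $[e]$ for $[e,1-e]$. For a hereditary family $\mathcal Q$, define its set of *tests* and their span by
$$\mathcal E=\{e:[e]\in\mathcal Q\}\subset L^\infty(\zeta),\qquad \mathcal V=\operatorname{span}\mathcal E .$$
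The tests are the functions $\int g(y)\,Q(dy\mid\cdot)$ with $Q\in\mathcal Q$ and $0\le g\le1$. If $\mathcal Q$ is convex, so is $\mathcal E$.

### 2.4. Contributions

(i) For hereditary convex families, we characterize the laws of $(x,p^1,p^2)$ under monotone rules. We also classify the exact monotone rules up to equality of values (Theorem 4.2).

(ii) We show that the two assumptions used in [13] are necessary at the level of posteriors. Conditional independence is forced when one family is hereditary, convex and sufficiently rich (Corollary 4.3). Absolute continuity is forced when $\mathbb X$ is finite and both families are hereditary (Corollary 4.5).

(iii) For linear Gaussian sensors and a prior with a positive density on $\mathbb R^n$, we show that conditionally independent posteriors are forced exactly when $n\ge2$ (Theorem 4.7).

The main supporting result is a rigidity theorem for Blackwell's order that involves only one decision maker (Theorem 3.3).

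## 3. Supporting results on monotone lifts of the Blackwell order

### 3.1. On a reduction to a single-agent problem

**Definition 3.1.** Fix a joint law of $x$ and another variable $w$. A *monotone lift* of $\mathcal Q$ assigns to each $Q\in\mathcal Q$ a measurement $t_Q$ of $(x,w)$ such that:

1. the channel from $x$ to $t_Q$ is equivalent to $Q$;
2. if $Q\succeq R$, then $t_R$ is a garbling of $t_Q$ as a measurement of $(x,w)$.

We write $p_Q=P(x\in\cdot\mid t_Q)$.

**Lemma 3.2.** *Suppose $\nu\lesssim\mu$ and $Q^2_\nu\simeq Q^2_\mu$. Then, as a measurement of $(x,p^2)$, Player 1's measurement under $\mu$ is a garbling of her measurement under $\nu$.*

*Consequently, if $C$ is monotone and $Q^2$ is fixed, her measurements under $C(Q,Q^2)$, $Q\in\mathcal Q^1$, form a monotone lift with $w=p^2$. The same holds with the players exchanged.*

*Proof.* By Lemma 2.1, $(x,p^2)$ has the same law under $\nu$ and $\mu$. Let $\rho=\kappa^1\nu=\kappa^2\mu$. Then $Q^2_\rho=Q^2_\nu\simeq Q^2_\mu$, so Lemma 2.1 shows that $\kappa^2$ leaves Player 2's posterior unchanged almost surely. Hence $(x,p^2,y^1)$ has the same law under $\mu$ as under $\rho$. The latter law arises from $\nu$ by garbling $y^1$. ∎

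### 3.2. On the linearity of monotone lifts

**Theorem 3.3.** *Consider a monotone lift of a hereditary convex family $\mathcal Q$. For every bounded measurable $h=h(x,w)$ there is a unique linear functional $\Lambda_h$ on $\mathcal V$ such that*
$$E\big[h\,1_{\{p_Q\in S\}}\big]=\Lambda_h\big(P(p_Q\in S\mid x)\big)\tag{3.1}$$
*for all $Q\in\mathcal Q$ and all Borel $S\subset\mathcal P(\mathbb X)$.*

*Proof.* We may assume $0\le h\le1$.

Suppose $[e_1,\dots,e_m]\in\mathcal Q$ with the $e_k$ pairwise linearly independent. Its $m$ posteriors are distinct. By Lemma 2.1, the lifted measurement $t$ therefore determines an index $j$ such that
$$P(j=k\mid x)=e_k,\qquad t\text{ is independent of }x\text{ given }j.\tag{3.2}$$
For a nonconstant test $e$, let $A_e$ be the event $\{j=1\}$ for the lift of $[e]$, and put $F(e)=E[h1_{A_e}]$. For a constant test $a$, put $F(a)=aEh$. In both cases
$$0\le F(e)\le\zeta(e).\tag{3.3}$$
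Formula (3.1) forces $\Lambda_h=F$ on $\mathcal E$, which gives uniqueness.

***Step (1): Half-space events.*** Call $A=\{p_Q(\phi)>0\}$ a *half-space event* if $\phi$ is bounded and measurable and $P(p_Q(\phi)=0)=0$. Put $e=P(A\mid x)$. Let $g$ be a $[0,1]$-valued function of $t_Q$ with $E[g\mid x]=e$. Then
$$E[p_Q(\phi)(1_A-g)]=E[\phi(x)(1_A-g)]=0 .$$
The integrand on the left is nonnegative. As in the Neyman–Pearson lemma, it follows that
$$g=1_A\quad\text{a.s.}\tag{3.4}$$
If $e$ is nonconstant, garble $t_Q$ into $t_{[e]}$ and take $g=P(A_e\mid t_Q)$. If $e$ is constant, take $g=e$. In both cases $E[hg]=F(e)$, so
$$E[h1_A]=F\big(P(A\mid x)\big)\quad\text{for every half-space event }A.\tag{3.5}$$

For $[e_1,\dots,e_m]$, the sign of $p(\phi)$ at output $k$ is the sign of $\zeta(\phi e_k)$. By choosing $\phi$, the functional $e\mapsto\zeta(\phi e)$ can be prescribed freely on any finite linearly independent set. So if the $e_k$ are linearly independent, every set of outputs is a half-space event. In particular,
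$$F(e)+F(1-e)=Eh.\tag{3.6}$$

***Step (2): Continuity.*** Fix a nonconstant test $e$. For $z=(a,b)$ put $e_z=ae+b(1-e)$. We claim that $z\mapsto F(e_z)$ is continuous on $\Delta=\{0\le b<a\le1\}$.

Let $f$ be a nonconstant test and let $f'=\alpha f+\beta(1-f)$ with $(\alpha,\beta)\in\Delta$. Garble $t_{[f]}$ into $t_{[f']}$. By (3.2),
$$f'=P(A_{f'}\mid A_f)\,f+P(A_{f'}\mid A_f^c)\,(1-f).$$
The two conditional probabilities must be $\alpha$ and $\beta$. Hence
$$|F(f)-F(f')|\le P(A_f\,\triangle\,A_{f'})\le\max(1-\alpha,\beta).$$
Given $z\in\Delta$ and $0<\varepsilon<1/4$, take $f'=(1-\varepsilon)e_z+\varepsilon(1-e_z)$. For $z'\in\Delta$ close to $z$, the coordinates of $f'$ in the basis $e_{z'},1-e_{z'}$ are within $\varepsilon$ of $(1-\varepsilon,\varepsilon)$. Comparing both $e_z$ and $e_{z'}$ with $f'$ gives $|F(e_z)-F(e_{z'})|\le3\varepsilon$.

***Step (3): Homogeneity.*** We show that $F(\theta e)=\theta F(e)$ for $0<\theta<1$. The idea is to split one output into two nearly equivalent ones and to weaken the split repeatedly. The successive splits turn out to be almost uncorrelated, so they cannot all stay correlated with $h$.

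Fix $0<b<1$. Put $f=e+b(1-e)$ and $\delta_n=2^{-n}(1-\theta)$ for $n\ge1$, and let
$$Q_n=[\,\theta f+\delta_ne,\ \ (1-\theta)f-\delta_ne,\ \ 1-f\,].$$
In the basis $e,1-e$ these three tests have coordinates
$$(\theta+\delta_n,\ \theta b),\qquad(1-\theta-\delta_n,\ (1-\theta)b),\qquad(0,\ 1-b).$$
So $Q_n$ is a garbling of $[e]$ and belongs to $\mathcal Q$. The ratios of first to second coordinate are strictly decreasing, so (3.2) provides an index $j_n$. Choose $\phi$ with $\zeta(\phi e)=1$ and $\zeta(\phi(1-e))=-r$, where $r$ lies strictly between two consecutive ratios. This shows that $\{j_n=1\}$ and $\{j_n\le2\}$ are half-space events.

Let $\xi_n=1_{\{j_n=1\}}-\theta1_{\{j_n\le2\}}$. By (3.2) and (3.5),
$$E[\xi_n\mid x]=\delta_ne,\qquad E[h\xi_n]=F(\theta f+\delta_ne)-\theta F(f).\tag{3.7}$$

We have $Q_n\succeq Q_{n+1}$: on output $1$ or $2$, redraw the output from $(\theta,1-\theta)$ with probability $1/2$. The lifted measurements can therefore be realized as one Markov chain
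$$(x,w)\to t_{Q_1}\to t_{Q_2}\to\cdots .$$
Its kernels are unknown and may use side information. Nevertheless the correlations of the $\xi_n$ are determined.

Let $m>n$. Applying (3.4) to $g=P(j_m\le2\mid t_{Q_n})$ gives $\{j_m\le2\}=\{j_n\le2\}$ almost surely. Thus $\xi_m=0$ on $\{j_n=3\}$. Put $g_k=E[\xi_m\mid j_n=k]$. By (3.2) and the Markov property, $\xi_m$ is independent of $x$ given $j_n$. Therefore
$$g_1(\theta f+\delta_ne)+g_2\big((1-\theta)f-\delta_ne\big)=\delta_me .$$
Since $e$ and $f$ are linearly independent, $g_1=(1-\theta)2^{n-m}$ and $g_2=-\theta\,2^{n-m}$. That is, $E[\xi_m\mid j_n]=2^{n-m}\xi_n$. It follows that $E[\xi_n\xi_m]\le2^{-|m-n|}$ for all $m,n$, and so
$$\Big|\frac1N\sum_{n=1}^NE[h\xi_n]\Big|\le\Big\|\frac1N\sum_{n=1}^N\xi_n\Big\|_{L^2}\le\sqrt{3/N}.$$
By (3.7) and Step (2), $E[h\xi_n]\to F(\theta f)-\theta F(f)$. This limit must be zero. Letting $b\downarrow0$ and using Step (2) again gives $F(\theta e)=\theta F(e)$. For constant $e$, or for $\theta\in\{0,1\}$, the identity is trivial.

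***Step (4): $F$ is affine on $\mathcal E$.*** For $0\le b<a\le1$,
$$ae+b(1-e)=a\big(1-(1-b/a)(1-e)\big).$$
Step (3) and (3.6) now give $F(ae+b(1-e))=aF(e)+bF(1-e)$. The case $a<b$ follows by exchanging $e$ and $1-e$, and the case $a=b$ is immediate. Equivalently,
$$F(\alpha+\beta e)=\alpha Eh+\beta F(e)\qquad\text{whenever }\alpha,\ \alpha+\beta\in[0,1].\tag{3.8}$$
The same formula holds for every test of the form $f=\alpha+\beta e$. Indeed, for small $\varepsilon>0$ one can evaluate $F(\frac12+\varepsilon f)$ by (3.8) in terms of either $f$ or $e$. So $F$ is affine on the segment between two tests $e,e'$ whenever $1,e,e'$ are linearly dependent.

Suppose instead that they are independent, and let $0<\lambda<1$. Convexity and heredity give
$$[\,\lambda e,\ (1-\lambda)e',\ 1-\lambda e-(1-\lambda)e'\,]\in\mathcal Q .$$
These three tests are linearly independent. By Steps (1) and (3),
$$F(\lambda e+(1-\lambda)e')=F(\lambda e)+F((1-\lambda)e')=\lambda F(e)+(1-\lambda)F(e').$$
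Thus $F$ is affine on the convex set $\mathcal E$ and vanishes at $0$. It extends to a linear functional $\Lambda_h$ on $\mathcal V$.

***Step (5): General events.*** Fix $Q$. The left side of (3.1) is a finite measure in $S$. The right side is finitely additive and, by (3.3), lies between $0$ and $P(p_Q\in S)$. It is therefore also a measure.

For each $\phi$, (3.5) shows that the two measures agree on $\{p:p(\phi)>r\}$ for all but countably many $r$. By the Cramér–Wold theorem they have the same image under every map $p\mapsto(p(\phi_1),\dots,p(\phi_k))$. These maps generate the Borel sets of $\mathcal P(\mathbb X)$, so the measures are equal. ∎

**Relation to Gleason-type theorems.** Theorem 3.3 resembles Busch's form of Gleason's theorem [9] and its extensions [18]. The bilinear maps in the next section are, state by state, analogues of the no-signalling states of [2, 3, 14]. Gleason-type theorems assume that the probability of an outcome depends only on its test, and not on the measurement in which it occurs. Here that property is a conclusion. Step (1) gives it only for half-space events. When $|\mathbb X|=2$, no three tests are linearly independent, and linearity rests entirely on Step (3).

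## 4. Monotone coupling rules for zero-sum standard Borel games

Let $\mathcal E^i$ and $\mathcal V^i$ denote the tests of $\mathcal Q^i$ and their span.

**Definition 4.1.** A *pairing* is a bilinear map $B:\mathcal V^1\times\mathcal V^2\to L^\infty(\zeta)$ that is nonnegative on $\mathcal E^1\times\mathcal E^2$ and satisfies $B(e,1)=e$ and $B(1,f)=f$.

Since tests are closed under $e\mapsto1-e$, every pairing satisfies
$$0\le B(e,f)\le\min(e,f)\qquad\text{on }\mathcal E^1\times\mathcal E^2.\tag{4.1}$$
The pairing $B(e,f)=ef$ describes conditional independence. We can now state the main result.

**Theorem 4.2.** *Let $\mathcal Q^1$ and $\mathcal Q^2$ be hereditary and convex.*

*(i) For every monotone rule $C$ there is a unique pairing $B$ such that, under every $C(Q^1,Q^2)$ and for all Borel $S,T$,*
$$P(p^1\in S,\ p^2\in T\mid x)=B\big(P(p^1\in S\mid x),\ P(p^2\in T\mid x)\big).\tag{4.2}$$

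*(ii) Every pairing arises in this way. It defines an exact monotone rule $C_B$ by*
$$P(y^1\in S,\ y^2\in T\mid x)=B\big(Q^1(S\mid\cdot),\ Q^2(T\mid\cdot)\big)(x).$$

*(iii) If the rule in (i) is exact, then $C(Q^1,Q^2)$ and $C_B(Q^1,Q^2)$ have the same value in every game.*

*Proof.* (i) For nonconstant tests $e,f$, define $B(e,f)=P(A_e\cap A_f\mid x)$ under $C([e],[f])$. Here $A_e$ and $A_f$ are the events that the respective player has the posterior of the first output. If $e$ or $f$ is constant, put $B(e,f)=ef$. These choices are forced, which gives uniqueness.

Fix a nonconstant $f$ and a Borel set $D\subset\mathbb X$. Apply Lemma 3.2 and Theorem 3.3 with $Q^2=[f]$ and $h=1_D(x)1_{A_f}$. This gives
$$\int_DB(e,f)\,d\zeta=\Lambda_h(e)\qquad(e\in\mathcal E^1).$$
So $B(\cdot,f)$ is affine and vanishes at $0$, as is also clear for constant $f$. The same holds in the second variable. Hence $B$ extends to a pairing.

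Now take any $Q^1,Q^2,S,T$, and let $e,f$ be the two tests on the right of (4.2). Apply Theorem 3.3 with $Q^2$ fixed and $h=1_D(x)1_T(p^2)$. It gives
$$P(x\in D,\ p^1\in S,\ p^2\in T)=\Lambda_h(e).$$
If $e$ is constant, this equals $\int_Def\,d\zeta$, as required. Otherwise it equals $P(x\in D,\ A_e,\ p^2\in T)$ under $C([e],Q^2)$. The same argument for Player 2, with $[e]$ fixed, identifies this with $\int_DB(e,f)\,d\zeta$.

(ii) By (4.1), the expression $\int_DB(Q^1(S\mid\cdot),Q^2(T\mid\cdot))\,d\zeta$ is a nonnegative finite measure in each of $D,S,T$. On standard Borel spaces, a nonnegative function of two sets that is a finite measure in each is induced by a unique measure on the product [5, Theorem 2.1.10]. Using this twice defines $C_B(Q^1,Q^2)$, and its channels are $Q^1,Q^2$.

For measurable $0\le g\le1$,
$$E[g(y^1)1_T(y^2)\mid x]=B\Big(\int g(y)\,Q^1(dy\mid\cdot),\ Q^2(T\mid\cdot)\Big).$$
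This holds for simple $g$ by linearity, and in general by uniform approximation from below and (4.1). Hence $\kappa^1C_B(Q^1,Q^2)=C_B(\kappa^1Q^1,Q^2)$, and similarly for Player 2. If $R^1=\kappa^1Q^1$ and $Q^2=\kappa^2R^2$, then
$$\kappa^1C_B(Q^1,Q^2)=C_B(R^1,Q^2)=\kappa^2C_B(R^1,R^2).$$
Theorem 2.2 gives monotonicity.

(iii) The output of $\hat Q^i$ is its own posterior. Exactness and (4.2) therefore give $C(\hat Q^1,\hat Q^2)=C_B(\hat Q^1,\hat Q^2)$. Under a monotone rule, replacing channels by equivalent ones changes no value. ∎

The next result needs monotonicity for only one player, since $\mathcal Q^2$ may consist of a single channel.

**Corollary 4.3 (Conditional independence).** *Let $\mathcal Q^1$ be hereditary and convex, and suppose that every measurable $e:\mathbb X\to[0,1]$ has a positive multiple in $\mathcal E^1$. Let $\mathcal Q^2$ be arbitrary. Under every monotone rule, $p^1$ and $p^2$ are conditionally independent given $x$.*

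*Proof.* Fix $Q^2$ and apply Theorem 3.3 with $w=p^2$. Here $\mathcal V^1=L^\infty(\zeta)$. The functional $\Lambda_h$ is linear in $h$ and is positive when $h\ge0$. It is therefore continuous in the supremum norm.

Suppose $h$ vanishes for $x\in D$. Then $\Lambda_h(1_D)=0$. This is trivial if $\zeta(D)\in\{0,1\}$, and otherwise follows from $A_{\varepsilon1_D}\subset\{x\in D\}$. For general $h$ we obtain
$$\Lambda_h(1_D)=\Lambda_{h1_D}(1_D)=\Lambda_{h1_D}(1)=E[h1_D(x)].$$
By continuity, $\Lambda_h(e)=E[h\,e(x)]$ for all $e$. Formula (3.1) is then the asserted conditional independence. ∎

The hypothesis holds for the family of all channels. It also holds for the family $\{I(x;y)\le r\}$ for any $r>0$, because $[\varepsilon e]$ carries information at most $\varepsilon\log2$.

For an exact rule on all channels, the conclusion already follows from Lemma 3.2, by comparison with the channel $y=x$. That shortcut is unavailable when this channel is excluded, or when side information is allowed.

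For finite $\mathbb X$ we take $\zeta$ to have full support. Call a state $x$ *pure* for $\mathcal Q$ if zero is the only linear functional $\ell$ on $\mathcal V$ with $\ell(1)=0$ and $|\ell(e)|\le e(x)$ on $\mathcal E$. The familiar argument that a pure marginal forces a product state gives an exact criterion.

**Corollary 4.4.** *Let $\mathbb X$ be finite and let both families be hereditary and convex. Every monotone rule has conditionally independent posteriors if and only if each state is pure for at least one family.*

*Proof.* By Theorem 4.2, the question is whether $ef$ is the only pairing. Let $x$ be pure for $\mathcal Q^1$, let $B$ be a pairing, and let $f\in\mathcal E^2$. The functional $\ell(e)=B(e,f)(x)-e(x)f(x)$ satisfies $\ell(1)=0$ and, by (4.1), $|\ell(e)|\le e(x)$. So it vanishes. The same argument applies to $\mathcal Q^2$.

If $x_0$ is pure for neither family, take nonzero witnesses $\ell^1,\ell^2$. Then $ef+\ell^1(e)\ell^2(f)1_{\{x_0\}}$ is a different pairing. ∎

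A restriction remains even if the channels of a given structure are only allowed to deteriorate.

**Corollary 4.5 (Absolute continuity).** *Let $\mathbb X$ be finite, and let $\bar Q^i$ be the law of $p^i$ under $\mu$. If $\mu$ occurs in a monotone rule on hereditary families, then the law of $(x,p^1,p^2)$ has a density with respect to $\zeta\otimes\bar Q^1\otimes\bar Q^2$ that is affine in each posterior. Conversely, if the measurements of $\mu$ are its posteriors and such a density exists, then $\mu$ occurs in an exact monotone rule on hereditary families.*

*Proof.* In both directions we may take $\mathcal Q^i$ to be the garblings of $Q^i_\mu$, a hereditary convex family. With $\tilde p=p/\zeta\in\mathbb R^{\mathbb X}$, Bayes' formula reads
$$E[g(p^i)\mid x]=\int g(p)\,\tilde p(x)\,\bar Q^i(dp).$$
Extend the pairing in (4.2) bilinearly to $\mathbb R^{\mathbb X}\times\mathbb R^{\mathbb X}$. The required density is $B(\tilde p^1,\tilde p^2)(x)$.

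Conversely, a separately affine density has this form for some bilinear $B$. Then
$$B\big(E[g^1(p^1)\mid x],\ E[g^2(p^2)\mid x]\big)=E[g^1(p^1)g^2(p^2)\mid x].$$
So $B$ restricts to a pairing, and $\mu=C_B(Q^1_\mu,Q^2_\mu)$. ∎

For finite $\mathbb X$, the obstruction in Corollary 4.3 needs only finitely many channels and survives small errors.

**Corollary 4.6.** *Let $\mathbb X$ be finite, and suppose the posteriors of $\mu$ are not conditionally independent. There are $\varepsilon>0$, channels $Q_0=Q^1_\mu,Q_1,\dots,Q_N$, and finitely many games with the following property. For any structures $\mu_0=\mu,\mu_1,\dots,\mu_N$ such that $\mu_k$ has channels equivalent to $(Q_k,Q^2_\mu)$, one of these games satisfies*
$$V(G,\mu_k)>V(G,\mu_l)+\varepsilon\qquad\text{for some }k,l\text{ with }Q_k\succeq Q_l.$$

*Proof.* We use the following facts from [15, Sections III.2 and III.4]. The consistent priors on the universal belief space with marginal $\zeta$ form a compact set $\Pi$ of information structures. Every structure has the same values and the same law of $(x,p^1,p^2)$ as a member of $\Pi$. This law and each game's value are continuous on $\Pi$.

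For each channel $Q$, let $\Pi_Q$ consist of the members with channels equivalent to $(Q,Q^2_\mu)$. This set is nonempty. It is closed because equivalence of channels means equality of posterior laws. Replace $\Pi_{Q_0}$ by the single member representing $\mu$.

In the compact product of these sets, consider the closed conditions
$$V(G,\mu_Q)\le V(G,\mu_R)+\varepsilon,$$
indexed by games $G$, pairs $Q\succeq R$, and $\varepsilon>0$. By Corollary 4.3 they have no common solution. Finitely many of them are therefore already inconsistent. Take the smallest $\varepsilon$ among these. ∎

### 4.1. Linear Gaussian sensors

Let $\mathbb X=\mathbb R^n$ and let $\zeta$ have a positive density. Let $\mathcal G$ consist of the channels $Q_H:\ y=Hx+v$, where $H$ has full row rank and $v$ is standard Gaussian noise independent of $x$. This family is neither hereditary nor convex, so it needs a separate argument. The couplings are not assumed to be Gaussian.

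**Theorem 4.7.** *If $n\ge2$, then for any family $\mathcal Q^2$, every monotone rule on $\mathcal G\times\mathcal Q^2$ has conditionally independent posteriors. If $n=1$, some monotone rule on $\mathcal G\times\mathcal G$ gives players with equal channels the same measurement.*

*Proof.* The second statement is Example 1.1, with time $s=H^2$. For the first, fix $Q^2$ and consider the lift $(t_H)$ from Lemma 3.2, with $w=p^2$.

***Step (1).*** Under $Q_H$ the posterior determines the output. Hence $t_H$ determines a variable $y_H=Hx+v_H$ with channel $Q_H$, and $t_H$ is independent of $x$ given $y_H$.

Let $M$ have full row rank and satisfy $MM^\top\le I$. The kernel $N(My,I-MM^\top)$ garbles $Q_H$ into $Q_{MH}$. It is the only such kernel up to null sets. Indeed, $H$ is onto and the Gaussian location family is complete, so a bounded $g$ with $E[g(y_H)\mid x]=0$ vanishes almost everywhere.

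Consequently, however $t_H$ is garbled into $t_{MH}$,
$$\text{the law of }v_{MH}\text{ given }(x,v_H)\text{ is }N(Mv_H,\ I-MM^\top).\tag{4.3}$$

***Step (2).*** Fix $h=h(x,w)$ with $|h|\le1$ and fix $r\in\mathbb R$. Put $\psi(v)=\exp(\mathrm irv)-\exp(-r^2/2)$. For a nonzero row vector $a$, let $\Phi(a)=E[h\psi(v_a)]$. Taking $M$ in (4.3) to be a unit row vector $u$ gives
$$E[h\,\psi(uv_H)]=\Phi(uH).\tag{4.4}$$
Let $a,a'$ be linearly independent and let $0<s<\pi/2$. Let $H$ have rows $a$ and $(a'-a\cos s)/\sin s$. The unit vectors $u=(1,0)$ and $u'=(\cos s,\sin s)$ satisfy $uH=a$ and $u'H=a'$. Therefore
$$|\Phi(a)-\Phi(a')|\le|r|\,E|(u-u')v_H|\le|r|s .$$
Letting $s\downarrow0$ gives $\Phi(a)=\Phi(a')$. Since $n\ge2$, parallel vectors can be compared through a third vector. So $\Phi$ is constant.

***Step (3).*** Realize the lifts of $Q_{2^{-k}a}$, $k\ge1$, as one Markov chain starting from $(x,w)$, and call their noises $v_k$. By (4.3), $v_k$ and $v_m$ are jointly Gaussian with correlation $\rho=2^{-|k-m|}$. Hence
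$$E\big[\psi(v_k)\overline{\psi(v_m)}\big]=\exp(-r^2(1-\rho))-\exp(-r^2)\le r^2\rho .$$
The averages $\frac1N\sum_{k\le N}\psi(v_k)$ thus tend to zero in $L^2$, and the constant value of $\Phi$ is zero.

By (4.4), $E[h\exp(\mathrm ir\,uv_H)]=Eh\cdot\exp(-r^2/2)$ for all $h,r,u$. Thus $v_H$ is independent of $(x,p^2)$. Since $p^1$ is a function of $Hx+v_H$, the result follows. ∎

### 4.2. Discussion

The shared measurement in [13, Section 4.1] has conditionally dependent posteriors. By Corollary 4.6, the anomaly found there cannot be removed by coupling the other channels differently. However they are coupled, some improvement of the minimizer's channel hurts her in some game.

The next example shows that Corollary 4.3 cannot be extended from posteriors to measurements. In the representation $y^2=g^2(x,v^2)$, it lets Player 1 observe her opponent's noise.

**Example 4.8.** Let $\mathbb X$ be finite. Given $Q^1,Q^2$, draw $y^1$ from $Q^1(\cdot\mid x)$. Independently of $(x,y^1)$, draw a table $z=(z_{x'})_{x'\in\mathbb X}$ with independent entries $z_{x'}\sim Q^2(\cdot\mid x')$. Player 1 observes $(y^1,z)$ and Player 2 observes $z_x$. This defines a coupling rule $C$ on all pairs of channels.

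To check monotonicity, let $R^1=\kappa Q^1$ and $Q^2=\kappa'R^2$. Take a table $z'$ for $R^2$, and obtain $z$ by applying $\kappa'$ independently to its entries. Consider the structure in which Player 1 observes $z'$ and an output of $R^1$, while Player 2 observes $z_x$.

- It arises from $C(R^1,R^2)$ when Player 2 applies $\kappa'$.
- It arises from $C(Q^1,Q^2)$ when Player 1 applies $\kappa$ to $y^1$ and draws $z'$ from its conditional law given $z$.

Theorem 2.2 shows that $C$ is monotone.

Now suppose that $p^2$ is not a function of $x$. If $C(Q^1,Q^2)$ had the same values as a conditionally independent structure, their channels would be equivalent by Theorem 2.2. Lemma 3.2 would then make $(y^1,z)$ independent of $p^2$ given $x$. This is impossible, because $(x,z)$ determines $p^2$. ⋄

On restricted families, a monotone rule need not come from any joint law for all the available sensors. The following example adapts the correlations of Popescu and Rohrlich [17].

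**Example 4.9.** Let $x=(x_1,x_2)$ be uniform on $\{-1,1\}^2$. For $j=1,2$, let $Q_j$ output $s\in\{-1,1\}$ with probability $e_{j,s}=(1+sx_j/10)/2$. Give both players the smallest hereditary convex family containing $Q_1$ and $Q_2$. Its tests are nonnegative combinations of the $e_{j,s}$, and their span has basis $1,x_1,x_2$.

Put $\sigma_{22}=-1$ and $\sigma_{jk}=1$ otherwise. Define $B$ by the marginal conditions and $B(x_j,x_k)=80\,\sigma_{jk}$. Then
$$B(e_{j,s},e_{k,s'})=\tfrac14\Big(1+\tfrac{sx_j}{10}+\tfrac{s'x_k}{10}+\tfrac45\,ss'\sigma_{jk}\Big)\ge0,$$
so $C_B$ is monotone. However,
$$\sum_{j,k}\sigma_{jk}\,E_{C_B(Q_j,Q_k)}[y^1y^2]=\tfrac{16}5 .$$
Any four signs $y^1_1,y^1_2,y^2_1,y^2_2$ satisfy the CHSH inequality $\sum_{j,k}\sigma_{jk}y^1_jy^2_k\le2$. The four structures are therefore not marginals of one joint law. ⋄

## 5. Conclusion

For families closed under garbling and mixing, channel-by-channel comparison forces the conditional joint law of the posteriors to be bilinear, and every pairing is possible. If one player's channel is unrestricted, the posteriors must be conditionally independent. The same holds for linear Gaussian sensors of a state with a positive density in dimension at least two.

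On hereditary convex families, this determines the exact monotone rules up to equality of values. For rules with side information it determines the law of the state and the posteriors. Example 4.8 shows that higher-order beliefs retain some freedom, and we have not classified that freedom.
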